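\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\med}{med}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dL}{d_{\mathrm L}}
\newcommand{\tE}{\widetilde E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\dto}{\xrightarrow{d}}
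\newcommand{\lst}{\le_{\mathrm{st}}}

\title{On Universality Classes of Completion Times\\ under Partial Memoryless Catastrophe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the limit laws of completion times when catastrophes destroy only part of the accumulated progress. A task is a finite precedence network of jobs with independent log-concave durations, and Poisson catastrophes restart arbitrary sets of jobs together with everything that depends on them. We prove that the completion time is, in law, the catastrophe-free time plus the independent emptying time of an $M/G/\infty$ queue, up to a mean error of the largest mean job duration times a logarithmic factor. Suppose that the catastrophe-free time has a nondegenerate limit law $Y$, and that single jobs are negligible on the scale of its fluctuations. Then the limit laws under catastrophe are exactly the laws $c+\sigma Y+W$, where $W$ is independent of $Y$ and ranges over an explicit family that does not depend on the task. For parallel tasks whose catastrophe-free time is concentrated, such as the coupon collector, every limit law still has this form. As applications, we determine the Gumbel-to-exponential crossover for the coupon collector with partial reset, and the exact constant in its Kolmogorov rate under total reset.
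\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

The theory of completion times under restart rests on the assumption that a catastrophe erases everything, so that successive attempts are independent~\cite{PR17,EMS20}. Many catastrophes erase less:
\begin{itemize}
\item a \emph{binomial catastrophe} removes each member of a population with a fixed probability~\cite{BGR82};
\item a \emph{clumsy} or \emph{careless} coupon collector loses some coupons and keeps the rest~\cite{AG26,CD26,Long26};
\item a \emph{fault in a computation} invalidates one intermediate result and the work built on it.
\end{itemize}

For total reset, Wang and Lu~\cite{WL26} showed that memoryless catastrophe turns both the Gumbel law of the coupon collector and the Gaussian law of a multi-phase task into the exponential law. They asked whether partial reset produces a crossover between the Gumbel and exponential regimes, and more generally which features of a mechanism select the limit law. We study the following form of their question.

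\begin{quote}
\emph{Given a task, which limit laws can memoryless catastrophes produce when the pattern of damage is arbitrary, and what decides among them?}
\end{quote}

For a broad class of tasks we give a complete answer. Catastrophe can only add an independent delay to the catastrophe-free time. The possible delays form one infinite-dimensional family, which is the same whether the task has Gaussian or Tracy--Widom fluctuations. The delay that occurs is read off from a single convex function.

\subsection{Setup and the Transform Formula}\label{sec:setup}

Time is continuous. A \emph{task} is a finite partially ordered set $(V,\prec)$ of jobs. A job starts as soon as all its predecessors are finished, and any number of jobs may run at once. Each run of job $j$ has an independent duration with density $f_j$ on $(0,\infty)$ and mean $\theta_j$. We put $\theta=\max_j\theta_j$. \emph{Throughout, every $f_j$ is log-concave.} This includes exponential, Erlang and uniform durations. The task is \emph{parallel} if no two jobs are comparable.

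A set $D\subseteq V$ is an \emph{up-set} if $j\in D$ and $j\prec k$ imply $k\in D$. A \emph{mechanism} assigns an arbitrary rate $\nu_D\in[0,\infty)$ to each nonempty up-set. At the points of an independent Poisson process of rate $\nu_D$, all jobs in $D$ are \emph{destroyed}: finished or not, they must be run afresh. The system is \emph{complete} when all jobs are finished. The completion time $T$ is the first time this happens, starting from scratch.

Let $X_j$ be independent with densities $f_j$. With the convention $\max\emptyset=0$, define
\[
 L_j=X_j+\max_{k\succ j}L_k,\qquad L_D=\max_{j\in D}L_j,\qquad T_0=L_V .
\]
Thus $L_D$ is the time needed to redo $D$ without interruption, and $T_0$ is the catastrophe-free completion time. Set
\begin{equation}\label{eq:defs}
 R_t=\sum_D\nu_D\,(L_D\wedge t),\quad R=R_\infty,\quad u(t)=E[e^{-R_t}],\quad p=E[e^{-R}],\quad \psi(t)=\ln\frac{u(t)}p .
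\end{equation}
We will see that $u(t)$ is the probability that a complete system is complete $t$ time units later. We call $\psi$ the \emph{profile}; it decreases to $0$. Our starting point is the formula
\begin{equation}\label{eq:transform}
 E[e^{-\lambda T}]=\frac{E[e^{-R-\lambda T_0}]}{\lambda\int_0^\infty e^{-\lambda t}u(t)\,dt},\qquad\lambda>0 .
\end{equation}
When only $\nu_V$ is nonzero, it reduces to the affine formula for Poisson resetting studied in~\cite{WL26}.

We write $\tE[\,\cdot\,]=E[\,\cdot\;e^{-R}]/p$ for the tilted expectation, and $B$ for a random variable with the tilted law of $T_0$. The symbols $\lst$, $\dK$ and $\med$ denote stochastic order, Kolmogorov distance and the least median.

\subsection{Main Results}

\noindent\textbf{I.\ The attempt decomposition survives in law.}
A partial catastrophe does not return the system to its initial state. The law of $T$ nevertheless has the form that independent attempts would give it.

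\begin{theorem}[Attempt decomposition]\label{thm:A}
For every task and mechanism, \eqref{eq:transform} holds and
\[
 T\overset d=B+U,\qquad U=\sum_{i=1}^NA_i .
\]
Here $B,N,A_1,A_2,\dots$ are independent, $P(N=k)=p(1-p)^k$ for $k\ge0$, and $P(A_i>t)=(u(t)-p)/(1-p)$; if $p=1$ then $U=0$. Moreover, $\psi$ is convex, and $U$ is distributed as the time until a stationary $M/G/\infty$ queue is empty.
\end{theorem}

\noindent\textbf{II.\ Additivity.}
The variable $B$ plays the role of the successful attempt. Its law comes from conditioning on an event of probability $p$, which may be arbitrarily small. The main estimate of the paper says that this conditioning moves $T_0$ very little.

\begin{theorem}[Additivity]\label{thm:B}
For every task and mechanism, $B\lst T_0$ and
\begin{equation}\label{eq:additivity}
 E[T_0]-E[B]\;\le\;\theta\,\min\Bigl\{\ln\frac1p,\ \ 35\ln\Bigl(2+\frac{2\med U}{\theta}\Bigr)\Bigr\}.
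\end{equation}
Hence $T$ can be coupled with the independent sum $T_0+U$ so that $T\le T_0+U$, with mean difference at most the right side of~\eqref{eq:additivity}.
\end{theorem}

The constant does not depend on the size or shape of the network, or on the catastrophe rates. The logarithm cannot be improved (Remark~\ref{rem:sharp}).

\medskip
\noindent\textbf{III.\ Classification of limit laws.}
We next consider sequences of tasks and mechanisms. The index $n$ is omitted from $T,T_0,U,\theta$ and $\psi$.

\begin{definition}[Delay laws]\label{def:delay}
Let $d\ge0$, and let $\varphi:(0,\infty)\to[0,\infty)$ be convex with $\varphi(\infty)=0$ and $\int_0^1e^{\varphi(t)}dt<\infty$. The \emph{delay law} $W_{d,\varphi}$ is given by
\begin{equation}\label{eq:delay}
 E[e^{-\lambda W_{d,\varphi}}]=\Bigl(d\lambda+\lambda\int_0^\infty e^{-\lambda t+\varphi(t)}\,dt\Bigr)^{-1}.
\end{equation}
\end{definition}

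The proof of Proposition~\ref{prop:realize} shows that~\eqref{eq:delay} always defines a probability law. The choice $\varphi=0$ gives the exponential law with mean $d$. The choice $d=0$, $e^{\varphi(t)}=1+t^{-\alpha}/\Gamma(1-\alpha)$ with $0<\alpha<1$ gives the Mittag-Leffler law with transform $1/(1+\lambda^\alpha)$, which has infinite mean.

\begin{theorem}[Classification]\label{thm:C}
Fix a sequence of tasks with $(T_0-b_n)/a_n\dto Y$, where $a_n>0$ and $Y$ is nondegenerate. Assume one of the following:
\begin{itemize}
\item[\rm(S)] jobs are short: $\theta/a_n\to0$;
\item[\rm(P)] the tasks are parallel, and $T_0/E[T_0]\to1$ in probability.
\end{itemize}
\begin{enumerate}[\rm(i)]
\item For any mechanisms and any constants $a_n'>0$ and $b_n'$, every nondegenerate subsequential limit law of $(T-b_n')/a_n'$ is the law of
\begin{equation}\label{eq:class}
 c+\sigma Y+W_{d,\varphi},\qquad c\in\mathbb R,\quad\sigma\ge0,
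\end{equation}
with independent summands.
\item Under {\rm(S)}, every law~\eqref{eq:class} is the limit for some choice of mechanisms and constants. Under {\rm(P)}, if also $\theta=o(E[T_0])$, this holds for every law~\eqref{eq:class} with $\sigma=0$.
\end{enumerate}
\end{theorem}

In~(i), along a further subsequence, $\sigma=\lim a_n/a_n'$ and $\varphi(t)=\lim\psi(a_n't)$, while $d$ is the mass of $e^{\psi(a_n't)}dt$ that collects at the origin. In this sense the profile determines the universality class.

\medskip
\noindent\textbf{IV.\ Exponential approximation with the optimal constant.}

\begin{theorem}[Kolmogorov bound]\label{thm:D}
For every task and mechanism,
\[
 \dK\Bigl(\frac T{E[T]},\Exp(1)\Bigr)\le\frac{E[B]}{E[T]}\le\frac{E[T_0]}{E[T]}.
\]
The first inequality is an asymptotic equality along any sequence with $E[B]/E[T]\to0$ and $B/E[B]\to1$ in probability.
\end{theorem}

\noindent\textbf{V.\ The coupon collector with partial reset.}
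Take $n$ standard and $m\ge1$ reset coupons, all equally likely. Let a reset coupon erase each collected coupon independently with probability $r$. After centering, the limit law is Gumbel if $mrn\to0$ and exponential if $mrn\to\infty$. In between there is an explicit crossover (Theorem~\ref{thm:ccp}). For $r=1$ and fixed $m$, Wang and Lu placed the leading constant of the Kolmogorov rate in $[1,2]$. We show that it equals $1$ (Corollary~\ref{cor:constant}).

\subsection{Architecture of the Paper}

Theorems~\ref{thm:A}, \ref{thm:B}, \ref{thm:C} and~\ref{thm:D} are proved in \S\ref{sec:completion}, \S\ref{sec:add}, \S\ref{sec:class} and~\S\ref{sec:exp} respectively. The coupon collector is treated in \S\ref{sec:ccp}, and multi-phase and grid tasks in \S\ref{sec:grid}. Earlier work is compared in \S\ref{sec:related}, and \S\ref{sec:further} records what remains open.

\section{Completion Time under Partial Catastrophe}\label{sec:completion}

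We use two standard correlation results. \emph{Harris' inequality}~\cite{Harris60} says that square-integrable nondecreasing functions of independent real random variables are nonnegatively correlated. A nonnegative function $g$ on a product of subsets of $\mathbb R$ is $\mathrm{MTP}_2$ if $g(z\vee z')\,g(z\wedge z')\ge g(z)\,g(z')$ for all $z,z'$. This property is preserved by products and by integrating out a coordinate~\cite{KR80}.

\subsection{Ageing and Monotonicity}

A random variable $Z\ge0$ is \emph{new better than used} (NBU) if $P(Z>x+y)\le P(Z>x)P(Z>y)$ for all $x,y\ge0$. A log-concave density has a log-concave survival function. Each $X_j$ therefore has a nondecreasing hazard rate and is NBU. The next lemma is classical~\cite{BP75,Brown90}.

\begin{lemma}[Ageing inequalities]\label{lem:age}
\mbox{}
\begin{enumerate}[\rm(a)]
\item If $Z$ is NBU with mean $\mu>0$, then for $x\ge0$,
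\[
 E[(Z-x)_+]\le\mu P(Z>x),\qquad E[(Z-x)_+]\le\mu e^{-x/\mu},\qquad P(Z\le x)\le x/\mu .
\]
\item A geometric sum $U$ as in Theorem~\ref{thm:A} satisfies $P(U>x+y)\ge P(U>x)P(U>y)$ for $x,y\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The NBU property gives an exponentially bounded tail, so $\mu<\infty$. Put $I(x)=E[(Z-x)_+]$. Integrating the NBU inequality over $y$ gives the first bound. That bound says $I'\le-I/\mu$ a.e., which gives the second. The third follows from the first and $I(x)\ge\mu-x$.

(b) On $\{U>x\}$, stop at the first partial sum exceeding $x$. Since $N$ is geometric, the rest of the sum is a fresh copy of $U$.
\end{proof}

Order the states of a job as follows: waiting, then running (ordered by the age of the run), then finished. Order the states of the system coordinatewise.

\begin{lemma}[Monotonicity]\label{lem:mono}
The time until the system is complete decreases stochastically if the initial state is raised or the catastrophes are suppressed. In particular, $T$ is NBU and $T_0\lst T$.
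\end{lemma}

\begin{proof}
Give each job a unit Poisson process on $(0,\infty)^2$. A running job finishes at the first point $(t,z)$ with $z$ below its current hazard rate. Drive two ordered systems by the same points. Hazard rates are nondecreasing, so a job that finishes in the lower system is then finished in the upper one. Hence a job that starts in the lower system has then started in the upper one. A catastrophe preserves the order if it acts on both systems, or on the lower one only. For the NBU property, note that the state at any time $x$ dominates the initial state.
\end{proof}

\subsection{The Attempt Decomposition}\label{sec:attempt}

Each time a job is destroyed, attach to it an independent duration for its next run. Between consecutive destructions a job has at most one run, since destroying a predecessor also destroys the job. The evolution is thus defined job by job, along a linear extension of $\prec$. We use three versions of the system:
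\begin{itemize}
\item started from scratch, which we treat as a destruction of all jobs at time $0$;
\item started complete at time $0$;
\item \emph{stationary}, with catastrophes on the whole real line and with jobs that are never destroyed permanently finished.
\end{itemize}

Fix a time $t$. Let $\tau_j$ be the last destruction time of $j$ up to $t$, and let $X_j$ be the duration attached to it. If there is none, put $\tau_j=-\infty$ and let $X_j$ be an extra independent variable with density $f_j$. The vector $X$ has the product law and is independent of the catastrophe times.

Suppress all catastrophes after $t$. Job $k$ then finishes for the last time at
\[
 C_k=X_k+\max\bigl(\{\tau_k\}\cup\{C_j:j\prec k\}\bigr).
\]
Unrolling this recursion along chains gives
\begin{equation}\label{eq:backward}
 \max_kC_k=\max_j(\tau_j+L_j).
\end{equation}
The system is complete at $t$ exactly when this quantity is at most $t$. Equivalently, for every $D$ there is no $D$-catastrophe in $(t-L_D,t]$ and, for the start from scratch, also $T_0\le t$. Conditioning on $X$, we find that the three versions are complete at $t$ with respective probabilities
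\begin{equation}\label{eq:three}
 E[e^{-R};T_0\le t],\qquad u(t),\qquad p .
\end{equation}

\begin{proposition}[Decomposition]\label{prop:decomp}
Formula~\eqref{eq:transform} holds, and $T\overset d=B+U$. The variable $U$ is distributed as the first time $t\ge0$ at which the stationary system is complete. For $\lambda>0$ and $t\ge0$,
\begin{align}
 E[e^{-\lambda U}]&=\Bigl(\lambda\int_0^\infty e^{-\lambda y+\psi(y)}\,dy\Bigr)^{-1},\label{eq:LU}\\
 E[u(t-U);U\le t]&=p,\label{eq:renewal}\\
 P(U\le t)&\le E[e^{-(R-R_t)}].\label{eq:residual}
\end{align}
\end{proposition}

\begin{proof}
Let $U'$ be the first complete time $t\ge0$ of the stationary system. The future of a complete system depends only on future catastrophes and their attached durations. By~\eqref{eq:three} and the strong Markov property,
\[
 E[e^{-R};T_0\le t]=E[u(t-T);T\le t],\qquad p=E[u(t-U');U'\le t].
\]
Take Laplace transforms, and write $\hat u$ for the transform of $u$. We obtain~\eqref{eq:transform} and $E[e^{-\lambda U'}]=p/(\lambda\hat u(\lambda))$. The definition of $A_1$ gives
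\[
 \lambda\hat u(\lambda)=1-(1-p)E[e^{-\lambda A_1}].
\]
So $U'\overset d=U$, which proves~\eqref{eq:LU} and~\eqref{eq:renewal}. The numerator in~\eqref{eq:transform} is $pE[e^{-\lambda B}]$, so $T\overset d=B+U$.

Finally, suppress the catastrophes after time $0$. By Lemma~\ref{lem:mono} and~\eqref{eq:backward}, $P(U\le t)$ is at most the probability that, for every $D$, there is no $D$-catastrophe in $(t-L_D,0]$. This probability is $E\exp(-\sum_D\nu_D(L_D-t)_+)$, which is the right side of~\eqref{eq:residual}.
\end{proof}

\subsection{Convexity of the Profile}

\begin{proposition}[Convexity]\label{prop:convex}
The profile $\psi$ is convex.
\end{proposition}

\begin{proof}
The function $\psi$ is Lipschitz, with right derivative
\[
 \psi'(t)=-\sum_D\nu_D\,\frac{E[e^{-R_t};L_D>t]}{u(t)}.
\]
It therefore suffices to prove, for each up-set $D_0$ and all $0<s<t$, that
\begin{equation}\label{eq:tp}
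 E[e^{-R_t};L_{D_0}\le s]\;u(s)\ \ge\ E[e^{-R_s};L_{D_0}\le s]\;u(t).
\end{equation}

Consider bounded measurable nonnegative functions of several variables in $[0,\infty)$ and two binary variables $\alpha,\beta$. Call such a function \emph{good} if it is $\mathrm{MTP}_2$ in all its variables and nonincreasing in the real ones. Products of good functions are good. Two further operations preserve goodness.

\emph{Substituting a maximum.} Let $g(y,z)$ be good, and let $M(z)$ be the maximum of some of the real coordinates of $z$. Then $g(M(z),z)$ is good. Indeed, $M(z\vee z')=M(z)\vee M(z')$ and $M(z\wedge z')\le M(z)\wedge M(z')$, and $g$ is nonincreasing in $y$.

\emph{Adding a duration.} If $g(l,z)$ is good, so is $E[g(y+X_j,z)]=\int g(l,z)f_j(l-y)\,dl$. Monotonicity is clear. Log-concavity makes $f_j(l-y)$ an $\mathrm{MTP}_2$ function of $(l,y)$, so the integral is $\mathrm{MTP}_2$.

Put $t_0=t$ and $t_1=s$. For $l\in[0,\infty)^V$ write $l_D=\max_{j\in D}l_j$, and define
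\[
 g(l,\alpha,\beta)=\one\{l_{D_0}\le s\text{ or }\beta=1\}\prod_De^{-\nu_D(l_D\wedge t_\alpha)} .
\]
The function $\one\{y\le s\text{ or }\beta=1\}$ is good. So is $e^{-\nu_D(y\wedge t_\alpha)}$, because $y\wedge t-y\wedge s$ is nondecreasing in $y$. Substituting maxima and multiplying shows that $g$ is good.

Now remove the jobs one at a time, always choosing a minimal remaining job $j$. In the relation $L_j=X_j+\max_{k\succ j}L_k$, the variable $X_j$ is independent of the other remaining $L_k$. Averaging over $X_j$ thus amounts to adding a duration and then substituting a maximum. After the last step, $k_{\alpha\beta}=E[g(L,\alpha,\beta)]$ is $\mathrm{MTP}_2$. The inequality $k_{00}k_{11}\ge k_{10}k_{01}$ is~\eqref{eq:tp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Only the queue remains, and we may assume $\bar\nu=\sum_D\nu_D>0$. By Proposition~\ref{prop:convex}, $-\psi'(t)/\bar\nu$ decreases from $1$ to $0$. Take it as the service-time tail of an $M/G/\infty$ queue with arrival rate $\bar\nu$. Started empty, this queue is empty at time $t$ with probability $e^{\psi(t)-\psi(0)}=u(t)$. In stationarity it is empty with probability $p$. Its emptying time therefore satisfies~\eqref{eq:renewal}, and that equation determines the law.
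\end{proof}

\section{Additivity}\label{sec:add}

\subsection{A First Bound}

\begin{lemma}[Covariance bound]\label{lem:cov}
If $g:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing, then
\[
 E[(\theta_j-X_j)g(X_j)]\le\theta_j\,E[-X_j\,g'(X_j)].
\]
\end{lemma}

\begin{proof}
By Fubini's theorem the left side equals $\int_0^\infty(-g'(y))\,E[X_j-\theta_j;X_j>y]\,dy$. It suffices to show that $E[X_j-\theta_j;X_j>y]\le\theta_j\,yf_j(y)$ for a.e.\ $y$ with $S(y):=P(X_j>y)>0$.

Let $\Lambda=-\ln S$ and $z=\theta_j\Lambda(y)$. By Lemma~\ref{lem:age}(a),
\[
 E[X_j;X_j>y]\le zS(y)+E[(X_j-z)_+]\le\theta_j\Lambda(y)S(y)+\theta_jS(y).
\]
Since $\Lambda$ is convex and $\Lambda(0)=0$, we have $\Lambda(y)S(y)\le y\Lambda'(y)S(y)=yf_j(y)$ a.e.
\end{proof}

Let $\delta_j=\theta_j-\tE[X_j]$ be the amount by which the tilt shortens job $j$. Each $L_D$ is a maximum of finitely many sums of distinct coordinates of $X$. Writing $\partial_j=\partial/\partial X_j$, we therefore have almost surely
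\begin{equation}\label{eq:euler}
 \partial_jL_D\in\{0,1\},\qquad\sum_jX_j\,\partial_jL_D=L_D .
\end{equation}

\begin{proposition}[First bound]\label{prop:first}
We have $B\lst T_0$ and
\[
 E[T_0]-E[B]\le\sum_j\delta_j\le\theta\,\tE[R]\le\theta\ln(1/p).
\]
\end{proposition}

\begin{proof}
The weight $e^{-R}$ is nonincreasing in $X$, while $T_0$ and $\sum_jX_j-T_0$ are nondecreasing. Harris' inequality gives $B\lst T_0$ and the first inequality. Lemma~\ref{lem:cov}, applied with the other coordinates fixed, gives $\delta_j\le\theta_j\tE[X_j\partial_jR]$. Summing and using~\eqref{eq:euler} gives the second. The third is Jensen's inequality, since $\tE[e^R]=1/p$.
\end{proof}

\begin{corollary}[Variance bound]\label{cor:var}
For every up-set $D$, $\Var(L_D)\le\theta E[L_D]$.
\end{corollary}

\begin{proof}
Regard $D$ as a task under total reset at rate $\varepsilon$. Proposition~\ref{prop:first} gives $E[L_D]-\tE[L_D]\le\theta\varepsilon\tE[L_D]$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$.
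\end{proof}

\subsection{The Bound in Terms of the Delay}

Proposition~\ref{prop:first} is not enough for a classification, because $p$ can be arbitrarily small while $U$ stays bounded in probability. This happens when complete periods recur often but are very brief. We will replace $1/p$ by the time average
\[
 \Psi(t)=\frac1t\int_0^te^{\psi(y)}\,dy\ \ge1 .
\]
The key fact is that a complete system is unlikely to have lost many long jobs in the recent past.

Work in the stationary system, and let $\cC$ be the event that it is complete at time $0$. Let $K_t$ be the number of jobs with $\theta_j\ge4t$ that are destroyed during $[-t,0]$.

\begin{lemma}[Recent losses]\label{lem:recent}
For every $t>0$, $E[K_t\mid\cC]\le2+\log_2\Psi(t)$.
\end{lemma}

\begin{proof}
Call $j$ \emph{long} if $\theta_j\ge4t$, and fix $k\ge1$. Let $\zeta$ be the first time $z\ge t$ at which the system is complete and at least $k$ distinct long jobs have been destroyed during $[0,z]$. We claim that
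\begin{equation}\label{eq:zeta}
 P(\zeta\le2t)\le2^{-k}.
\end{equation}

Condition on all catastrophe times. We may assume that at least $k$ long jobs are destroyed in $[0,2t]$. Let $J$ consist of the first $k$ of them, with ties broken by a fixed rule. If $\zeta\le2t$, then for every $j\in J$ the following event $\mathcal A_j$ occurs: by time $2t$, job $j$ finishes a run attached to a destruction in $[0,2t]$.

Fix a linear extension of $\prec$, and condition further on all durations of the jobs before $j$. This determines the events $\mathcal A_i$ for those jobs. It also determines the lengths $\ell_1,\ell_2,\dots$ of the disjoint subintervals of $[0,2t]$ available to the runs of $j$ in question. By the NBU property and Lemma~\ref{lem:age}(a), the conditional probability of $\mathcal A_j$ is
\[
 1-\prod_iP(X_j>\ell_i)\le P(X_j\le2t)\le\frac{2t}{\theta_j}\le\frac12 .
\]
Multiplying over $j\in J$ proves~\eqref{eq:zeta}.

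Consider the set of $z\in[t,2t]$ such that the system is complete at $z$ and at least $k$ long jobs are destroyed in $[z-t,z]$. By stationarity, its expected measure is $tP(\cC,K_t\ge k)$. It contains no point before $\zeta$. The strong Markov property at $\zeta$ gives
\[
 tP(\cC,K_t\ge k)\le P(\zeta\le2t)\int_0^tu(y)\,dy .
\]
Hence $P(K_t\ge k\mid\cC)\le\min\{1,2^{-k}\Psi(t)\}$. Summing over $k\ge1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Proposition~\ref{prop:first}, it suffices to bound $\sum_j\delta_j$ by $35\,\theta\ln(2+2\med U/\theta)$. The coupling is then the quantile coupling of $B$ and $T_0$, with a common independent $U$.

Let $\xi_D$ be the time elapsed at time $0$ since the last $D$-catastrophe. The $\xi_D$ are independent exponential variables with rates $\nu_D$, infinite if $\nu_D=0$, and they are independent of $X$. By \S\ref{sec:attempt}, $\cC=\{L_D\le\xi_D\text{ for all }D\}$. Put $\xi_j=\min_{D\ni j}\xi_D$.

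\emph{Step 1: splitting by the time of the last destruction.}
We have
\[
 p\,\delta_j=E[\theta_j-X_j;\cC]\le\theta_jP(\cC,\ \xi_j\le\theta_j/8)+E[(\theta_j-X_j)\,g_j(X)],
\]
where
\[
 g_j(X)=P(\cC,\ \xi_j>\theta_j/8\mid X)=\exp\Bigl(-\sum_{D\not\ni j}\nu_DL_D-\sum_{D\ni j}\nu_D\max\{L_D,\theta_j/8\}\Bigr)\le e^{-R}.
\]
If $j\notin D$, then $L_D$ does not depend on $X_j$, because $D$ is an up-set. Lemma~\ref{lem:cov} therefore gives
\[
 E[(\theta_j-X_j)\,g_j(X)]\le E\Bigl[e^{-R}\sum_D\nu_D\,\theta_j\one\{L_D>\theta_j/8\}\,X_j\partial_jL_D\Bigr].
\]
Now $\theta_j\one\{L_D>\theta_j/8\}\le\min\{\theta,8L_D\}$. Summing over $j$ and using~\eqref{eq:euler}, we obtain
\[
 \sum_j\delta_j\le\underbrace{\sum_j\theta_jP(\xi_j\le\theta_j/8\mid\cC)}_{\Sigma_1}
 +\underbrace{\tE\Bigl[\sum_D\nu_DL_D\min\{\theta,8L_D\}\Bigr]}_{\Sigma_2}.
\]

\emph{Step 2: the first sum.}
For each $j$,
\[
 \theta_j\one\{\xi_j\le\theta_j/8\}\le8\int_0^{\theta/4}\one\{\xi_j\le t\le\theta_j/4\}\,dt .
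\]
The sum of the integrands over $j$ is $K_t$. Also $\Psi(t)\le(\theta/t)\Psi(\theta)$ for $t\le\theta$. By Lemma~\ref{lem:recent},
\[
 \Sigma_1\le8\int_0^{\theta/4}\Bigl(2+\log_2\frac\theta t+\log_2\Psi(\theta)\Bigr)dt
 =2\theta\Bigl(4+\frac{1+\ln\Psi(\theta)}{\ln2}\Bigr)\le\theta\bigl(11+3\ln\Psi(\theta)\bigr).
\]

\emph{Step 3: the second sum.}
For $l\ge0$ we have $l\min\{\theta,8l\}\le16\int_0^\theta(l-t)_+dt$, as one checks separately for $l\le\theta$ and $l>\theta$. Recall that $\sum_D\nu_D(L_D-t)_+=R-R_t$ and that $\tE[e^{R-R_t}]=e^{\psi(t)}$. Two applications of Jensen's inequality give
\[
 \Sigma_2\le16\int_0^\theta\tE[R-R_t]\,dt\le16\int_0^\theta\psi(t)\,dt\le16\,\theta\ln\Psi(\theta).
\]

\emph{Step 4: passing to the median.}
Let $z=\med U$. Integrating~\eqref{eq:renewal} over $t\in[0,z+\theta]$ gives
\[
 p(z+\theta)\ge P(U\le z)\int_0^\theta u(y)\,dy\ge\tfrac12\,p\,\theta\,\Psi(\theta).
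\]
Thus $\Psi(\theta)\le2+2z/\theta$. Since $11\le16\ln2$,
\[
 \sum_j\delta_j\le\theta\bigl(11+19\ln\Psi(\theta)\bigr)\le35\,\theta\ln(2+2z/\theta).\qedhere
\]
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Take a chain of $k$ jobs with $\Exp(1)$ durations, under total reset at rate $1$. Then $E[T_0]-E[B]=k/2$, $p=2^{-k}$ and $\med U\le2E[T]<2^{k+1}$. Both bounds in~\eqref{eq:additivity} thus have the correct order. For $k=1$ we have $T\overset d=T_0$ although $U\ne0$, so additivity can fail on the scale of a single job.
\end{remark}

\subsection{Parallel Tasks}

The coupon collector fluctuates on the scale of a single job, where Theorem~\ref{thm:B} is too coarse. For parallel tasks there is a second estimate.

\begin{proposition}[Parallel comparison]\label{prop:parallel}
For a parallel task, any mechanism and any $x>0$,
\[
 0\le P(B\le x)-P(T_0\le x)\le2P(U>x/2).
\]
\end{proposition}

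\begin{proof}
The lower bound is $B\lst T_0$. For the upper bound we may assume $P(T_0\le x)>0$, since otherwise $P(B\le x)=0$. Here $R=R(X)=\sum_D\nu_D\max_{j\in D}X_j$ is nondecreasing and subadditive in $X$.

Put $X_j''=X_j\one\{X_j>x\}$. Let $X_j'=X_j$ if $X_j\le x$, and otherwise let $X_j'$ be a fresh sample from the law of $X_j$ given $X_j\le x$. Then $X'$ has the law of $X$ given $T_0\le x$, it is independent of $X''$, and $X\le X'+X''$. Hence
\[
 p\ge E[e^{-R(X')}]\,E[e^{-R(X'')}]=\frac{p\,P(B\le x)}{P(T_0\le x)}\,E[e^{-R(X'')}].
\]
It follows that $P(B\le x)-P(T_0\le x)\le E[1-e^{-R(X'')}]$. Since $X_j''\le2(X_j-x/2)_+$, we have $R(X'')\le2(R-R_{x/2})$. Now use $1-e^{-2y}\le2(1-e^{-y})$ and~\eqref{eq:residual}.
\end{proof}

\section{Classification of Limit Laws}\label{sec:class}

In this section $(s_n)$ is a sequence of positive numbers and $\dL$ is the L\'evy distance. This distance metrizes weak convergence, is invariant under translation, and does not increase under convolution.

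\subsection{Reduction to the Delay}

\begin{lemma}[Tightness]\label{lem:tight}
If $(T-c_n)/s_n$ is tight for some constants $c_n$, then $U/s_n$ is tight.
\end{lemma}

\begin{proof}
Given $\varepsilon\in(0,1/4]$, choose $K>0$ with $P(|T-c_n|\le Ks_n)\ge1-\varepsilon$ for all $n$. Conditioning on $B$, we find $y_n$ with $P(y_n\le U\le y_n+2Ks_n)\ge1-\varepsilon$. If $y_n>6Ks_n$, then Lemma~\ref{lem:age}(b) gives
\[
 \varepsilon\ge P(U>4y_n/3)\ge P(U>2y_n/3)^2\ge(1-\varepsilon)^2,
\]
which is false. Hence $P(U\le8Ks_n)\ge1-\varepsilon$.
\end{proof}

\begin{proposition}[Transfer]\label{prop:transfer}
Suppose that $U/s_n$ is tight, and that either $\theta/s_n\to0$ or {\rm(P)} holds. Then, with $T_0$ and $U$ independent,
\[
 \dL\bigl(T/s_n,\ (T_0+U)/s_n\bigr)\to0 .
\]
\end{proposition}

\begin{proof}
It suffices to show that $\dL(B/s_n,T_0/s_n)\to0$. If $\theta/s_n\to0$, this follows from Theorem~\ref{thm:B}, because $\med U=O(s_n)$ and $(\theta/s_n)\ln(s_n/\theta)\to0$.

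Assume (P), and put $\mu=E[T_0]$. By passing to subsequences we may suppose that $\mu/s_n\to c\in[0,\infty]$.

If $c=\infty$, Proposition~\ref{prop:parallel} bounds the difference of the distribution functions at every $x\ge\mu/2$ by $2P(U>\mu/4)$. For smaller $x$ the difference is at most $P(B\le\mu/2)$. Therefore
\[
 \dK(B,T_0)\le P(T_0\le\mu/2)+2P(U>\mu/4)\to0 .
\]

If $c<\infty$, then $T_0/s_n\to c$ in probability. Fix $\varepsilon>0$, and choose an integer $k$ with $P(U>k\varepsilon s_n)\le1/2$ for all $n$. By Lemma~\ref{lem:age}(b), $P(U\le\varepsilon s_n)\ge1-2^{-1/k}$. Since $T_0\lst B+U$,
\[
 P\bigl(B\le(c-2\varepsilon)s_n\bigr)\,P(U\le\varepsilon s_n)\le P\bigl(T_0\le(c-\varepsilon)s_n\bigr)\to0 .
\]
Together with $B\lst T_0$, this shows that $B/s_n\to c$ in probability.
\end{proof}

\subsection{The Possible Delays}

\begin{proposition}[Convergence of the delay]\label{prop:profile}
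The sequence $U/s_n$ converges in distribution if and only if, for some pair $(d,\varphi)$ as in Definition~\ref{def:delay},
\begin{equation}\label{eq:profile}
 \psi(s_nt)\to\varphi(t)\quad(t>0),\qquad\int_0^1e^{\psi(s_nt)}\,dt\to d+\int_0^1e^{\varphi(t)}\,dt .
\end{equation}
The limit is then $W_{d,\varphi}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:LU}, $1/E[e^{-\lambda U/s_n}]=\lambda\int_0^\infty e^{-\lambda t+\psi(s_nt)}dt$. Assume~\eqref{eq:profile}. On $[\varepsilon,\infty)$ dominated convergence applies, because $\psi$ is nonincreasing. On $[0,\varepsilon]$ the mass of $e^{\psi(s_nt)}dt$ tends to $d+\int_0^\varepsilon e^\varphi$, and $e^{-\lambda t}=1+O(\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that the transforms converge to the right side of~\eqref{eq:delay}. As $\lambda\downarrow0$, that expression tends to $e^{-\varphi(\infty)}=1$. The continuity theorem gives convergence in distribution.

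Conversely, suppose that $U/s_n$ converges. Taking $\lambda=1$ shows that $\int_0^1e^{\psi(s_nt)}dt$ is bounded. Hence $\psi(s_nt)$ is bounded for each $t>0$. By Helly's theorem and Fatou's lemma, every subsequence has a further subsequence satisfying~\eqref{eq:profile}, with $d\ge0$ and with $\varphi\ge0$ nonincreasing. Proposition~\ref{prop:convex} makes $\varphi$ convex. The computation above identifies the limiting transform, and $\varphi(\infty)=0$ because the limit is a probability law. That transform determines the measure on $[0,\infty)$ with atom $d$ at $0$ and density $e^{\varphi}$. So $(d,\varphi)$ does not depend on the subsequence.
\end{proof}

\begin{proposition}[Every delay occurs]\label{prop:realize}
Fix a sequence of tasks with $\theta=o(s_n)$ and $s_n=o(E[T_0])$. For every pair $(d,\varphi)$ as in Definition~\ref{def:delay}, there are mechanisms with $U/s_n\dto W_{d,\varphi}$.
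\end{proposition}

\begin{proof}
\emph{Step 1: polygonal profiles.}
Let $d=0$ and $\varphi(t)=\sum_{i=1}^kc_i(\ell_i-t)_+$ with $c_i,\ell_i>0$. The final segments of a linear extension of $\prec$ are up-sets. Along them, $E[L_D]$ increases from $0$ to $E[T_0]$ in steps of at most $\theta$. For large $n$ we can therefore choose up-sets $D_i$ with $|E[L_{D_i}]-\ell_is_n|\le\theta$. By Corollary~\ref{cor:var}, $L_{D_i}/s_n\to\ell_i$ in probability.

Destroy $D_i$ at rate $c_i/s_n$. For every $t\in[0,\infty]$ we then have $R_{s_nt}\to\sum_ic_i(\ell_i\wedge t)$ in probability. Hence $\psi(s_nt)\to\varphi(t)$ boundedly, and Proposition~\ref{prop:profile} applies.

\emph{Step 2: closure.}
Suppose that a sequence of pairs is attainable, and that their transforms~\eqref{eq:delay} converge to the expression for $(d,\varphi)$. By the continuity theorem, that expression is the transform of a probability law. By a diagonal argument, this law is attainable.

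Let $\varphi$ be polygonal and $d>0$. Add to $\varphi$ the term $c(\ell-t)_+$, where $\ell=c^{-1}\ln(1+cde^{-\varphi(0)})$. As $c\to\infty$ we have $\ell\to0$, while $\int_0^\ell e^{c(\ell-t)}dt=de^{-\varphi(0)}$. The transforms thus converge to that of $(d,\varphi)$.

Finally, a general $\varphi$ is an increasing limit of polygonal profiles, namely maxima of $0$ and finitely many supporting lines. With $d$ fixed, monotone convergence finishes the proof.
\end{proof}

\subsection{The Classification Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:C}{\rm(i)}]
Work along a subsequence on which $(T-b_n')/a_n'$ converges. By Lemma~\ref{lem:tight}, $U/a_n'$ is tight. Passing to a further subsequence and using Proposition~\ref{prop:profile}, we may assume that $U/a_n'\dto W_{d,\varphi}$ and $a_n/a_n'\to\sigma\in[0,\infty]$.

Suppose that $\sigma=\infty$. Then $U/a_n$ and $(T-b_n')/a_n$ tend to $0$ in probability. Proposition~\ref{prop:transfer} with $s_n=a_n$ gives $(T_0-b_n')/a_n\to0$ in probability. This is impossible, since $Y$ is nondegenerate.

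Thus $\sigma<\infty$, and under (S) we have $\theta/a_n'\to0$. By Proposition~\ref{prop:transfer} with $s_n=a_n'$, the given limit is also the limit of
\[
 \frac{b_n-b_n'}{a_n'}+\frac{a_n}{a_n'}\cdot\frac{T_0-b_n}{a_n}+\frac U{a_n'} .
\]
The sum of the last two terms converges to $\sigma Y+W_{d,\varphi}$. The first term must therefore converge to a constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}{\rm(ii)}]
We first show that $a_n=o(E[T_0])$. Under (P), this follows from the nondegeneracy of $Y$. Under (S), nondegeneracy gives $\liminf\Var(T_0)/a_n^2>0$, and then Corollary~\ref{cor:var} gives $E[T_0]/a_n\ge\Var(T_0)/(\theta a_n)\to\infty$.

For $\sigma>0$ take $a_n'=a_n/\sigma$. For $\sigma=0$ take $a_n'=\sqrt{(a_n+\theta)E[T_0]}$. In each case covered by the theorem, $\theta=o(a_n')$, $a_n'=o(E[T_0])$ and $a_n/a_n'\to\sigma$. Proposition~\ref{prop:realize} provides mechanisms with $U/a_n'\dto W_{d,\varphi}$. With $b_n'=b_n-ca_n'$, Proposition~\ref{prop:transfer} gives the limit~\eqref{eq:class}.
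\end{proof}

\section{Exponential Approximation}\label{sec:exp}

The variables $T$ and $U$ satisfy opposite ageing inequalities. Together these trap the mean residual life of $T$ between $E[U]$ and $E[T]$.

\begin{lemma}[Two-sided ageing]\label{lem:sandwich}
Let $T=B+U$, where $B\ge0$ is independent of a geometric sum $U$. Suppose that $T$ is NBU with positive mean, and put $\beta=E[B]/E[T]$. Then $\dK(T/E[T],\Exp(1))\le\beta$. Along a sequence with $\beta\to0$ and $B/E[B]\to1$ in probability, this distance is $(1-o(1))\beta$.
\end{lemma}

\begin{proof}
Normalize so that $E[T]=1$. We may assume $\beta<1$. Put $S(x)=P(T>x)$ and $I(x)=E[(T-x)_+]$. By Lemma~\ref{lem:age}(b), $E[(U-y)_+]\ge E[U]P(U>y)$ for $y\ge0$, and this is trivial for $y<0$. Take $y=x-B$, average over $B$, and combine with Lemma~\ref{lem:age}(a):
\[
 (1-\beta)S(x)\le I(x)\le S(x),\qquad x\ge0 .
\]
Since $I'=-S$ a.e.\ and $I(0)=1$, it follows that $z\le I(x)\le e^{-x}$, where $z=e^{-x/(1-\beta)}$. Therefore
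\[
 S(x)-e^{-x}\le S(x)-I(x)\le\beta,\qquad e^{-x}-S(x)\le z^{1-\beta}-z\le\beta .
\]
The last step uses $z^{1-\beta}\le(1-\beta)z+\beta$.

For the lower bound, Lemma~\ref{lem:age}(a) gives $P(B\le2\beta)P(U\le\beta)\le P(T\le3\beta)\le3\beta$. By Markov's inequality, $P(U\le\beta)\le6\beta$. For fixed $\varepsilon\in(0,1)$,
\[
 P\bigl(T\le(1-\varepsilon)\beta\bigr)\le6\beta\,P\bigl(B\le(1-\varepsilon)\beta\bigr)=o(\beta),
\]
whereas $1-e^{-(1-\varepsilon)\beta}\sim(1-\varepsilon)\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Lemma~\ref{lem:sandwich} applies by Theorem~\ref{thm:A} and Lemma~\ref{lem:mono}. The second inequality follows from $B\lst T_0$.
\end{proof}

\begin{corollary}[Slowdown criterion]\label{cor:slow}
Suppose that $T_0/E[T_0]\to1$ in probability. Then $T/E[T]\dto\Exp(1)$ if and only if $E[T]/E[T_0]\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:D}. If $E[T_0]\ge cE[T]$ along a subsequence, with $c>0$, then $T_0\lst T$ gives $P(T\le cE[T]/2)\to0$ there. This excludes the exponential limit.
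\end{proof}

\section{Application: Coupon Collector with Partial Reset}\label{sec:ccp}

\subsection{Model and Exact Solution}

Coupons are drawn uniformly from $n$ standard types and $m\ge1$ reset types. A reset draw erases each collected coupon independently with probability $r\in(0,1]$. Let $T^*$ be the number of draws until all standard types are held.

Let each type arrive at the points of a unit Poisson process. This gives a parallel task of $n$ jobs with $\Exp(1)$ durations and rates $\nu_D=mr^{|D|}(1-r)^{n-|D|}$. Its completion time $T$ is a sum of $T^*$ exponential variables of rate $n+m$, independent of each other and of $T^*$. Hence
\begin{equation}\label{eq:depoisson}
 E[T^*]=(n+m)E[T],\qquad E\Bigl[\Bigl(\frac{T^*}{n+m}-T\Bigr)^2\Bigr]=\frac{E[T]}{n+m}.
\end{equation}
Here $E[T_0]=H_n=\sum_{k\le n}1/k$, and $T_0-\ln n$ converges to a standard Gumbel variable $G$. In particular, (P) holds.

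Put $\Phi(k)=m(1-(1-r)^k)$ and $Z_y=\#\{j:X_j>y\}$. Then $R_t=\int_0^t\Phi(Z_y)\,dy$.

\begin{proposition}[Exact transform]\label{prop:exact}
For all $n,m,r$ and $\lambda>0$,
\[
 \frac1{E[e^{-\lambda T}]}=1+\lambda\sum_{k=1}^n\frac1k\prod_{j=1}^{k-1}\Bigl(1+\frac{\Phi(j)+\lambda}j\Bigr).
\]
In particular, $E[T]=\sum_{k=1}^n\Pi_{k-1}/k$, where $\Pi_k=\prod_{j=1}^k(1+\Phi(j)/j)$.
\end{proposition}

\begin{proof}
The process $Z$ jumps from $k$ to $k-1$ at rate $k$. With $k$ standard coupons, the numerator of~\eqref{eq:transform} is therefore $P_k=\prod_{j\le k}j/(j+\Phi(j)+\lambda)$. Conditioning on the first jump gives $(k+\Phi(k)+\lambda)\hat u_k=1+k\hat u_{k-1}$, with $\hat u_0=1/\lambda$. So $Q_k=\lambda\hat u_k/P_k$ satisfies $Q_0=1$ and $Q_k=Q_{k-1}+\lambda/(kP_{k-1})$.
\end{proof}

\subsection{The Phase Diagram and the Sharp Constant}

\begin{theorem}[Phase diagram]\label{thm:ccp}
Let $n\to\infty$, with $m\ge1$ and $r$ depending on $n$, and put $\kappa_n=mrn$.
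\begin{enumerate}[\rm(a)]
\item Suppose that $\kappa_n\to\kappa\in[0,\infty)$, and that $m$ is fixed or tends to infinity. Then $T-\ln n\dto G+W_{0,\varphi}$, with independent summands, where
\[
 \varphi(t)=\int_t^\infty h(y)\,dy,\qquad
 h(y)=\begin{cases}m\bigl(1-\exp(-\kappa e^{-y}/m)\bigr),&m\text{ fixed},\\ \kappa e^{-y},&m\to\infty.\end{cases}
\]
For $\kappa=0$ the limit is $G$.
\item If $\kappa_n\to\infty$, then $(T-\ln n)/(E[T]-\ln n)\dto\Exp(1)$.
\item For fixed $m$, $T/E[T]\dto\Exp(1)$ if and only if $rn/(\ln n)^{1/m}\to\infty$.
\end{enumerate}
All three statements also hold with $T$ replaced by $T^*/(n+m)$.
\end{theorem}

\begin{proof}
We have $\Phi(Z_y)\le\kappa_nZ_y/n$ and $E[Z_y]=ne^{-y}$. Both $R_t$ and $R-R_t$ are nondecreasing in $X$. The inequalities of Harris and Jensen give $p\ge u(t)e^{-E[R-R_t]}$, and so
\begin{equation}\label{eq:psi-ccp}
 \psi(t)\le\kappa_ne^{-t}.
\end{equation}
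Theorem~\ref{thm:A} gives $E[U]=\int_0^\infty(e^{\psi(t)}-1)\,dt$.

(a) For each $y$, $Z_y/n\to e^{-y}$ in probability, so $\Phi(Z_y)\to h(y)$ boundedly in probability. By dominated convergence, $\int_0^\infty E|\Phi(Z_y)-h(y)|\,dy\to0$. Hence $\psi\to\varphi$ boundedly. Apply Propositions~\ref{prop:profile} and~\ref{prop:transfer} with $s_n=1$.

(b) Since $(1-r)^j\le1/(1+rj)$,
\begin{equation}\label{eq:Pi}
 \Pi_k\ge\prod_{j=1}^k\Bigl(1+\frac{mr}{1+rj}\Bigr)\ge1+\frac{mrk}{1+r}.
\end{equation}
The second inequality follows by induction on $k$, using $1+r+mr(k-1)\ge1+rk$. Put $s_n=E[U]$. For large $n$,
\[
 s_n\ge E[T]-H_n\ge\tfrac12\,mr(n-H_n)\ge\kappa_n/3 .
\]
By~\eqref{eq:psi-ccp}, $\psi(s_nt)\to0$ for each $t>0$, and $\int_{s_n}^\infty(e^{\psi(t)}-1)\,dt\to0$. Thus~\eqref{eq:profile} holds with $\varphi=0$ and $d=1$. Proposition~\ref{prop:transfer} gives $(T-\ln n)/s_n\dto\Exp(1)$. Since $\med U\le2s_n$, Theorem~\ref{thm:B} gives $E[T]-\ln n=s_n+O(\ln s_n)$.

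(c) The middle product in~\eqref{eq:Pi} telescopes to $\prod_{i=1}^m(1+r(k+i))/(1+ri)$. In the other direction, $\Phi(j)/j\le m\min\{r,1/j\}$. Together these give
\[
 \frac{(1+rk)^m}{(m+1)!}\le\Pi_{k-1}\le e^m(1+rk)^m .
\]
Hence $E[T]\asymp\ln n+(rn)^m$, with constants depending only on $m$. Now apply Corollary~\ref{cor:slow}.

The last assertion follows from~\eqref{eq:depoisson}. In~(a), \eqref{eq:psi-ccp} gives $E[T]=O(\ln n)$. In~(b), $E[T]/n=o(s_n^2)$. In~(c), $E[T]/n=o(E[T]^2)$.
\end{proof}

For fixed $m$ there are therefore two thresholds.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Erasure probability}&\textbf{Limit law}&\textbf{Centering at $\ln n$}\\
\midrule
$rn\to0$&Gumbel&needed\\
$rn\to c\in(0,\infty)$&Gumbel plus $W_{0,\varphi}$&needed\\
$1\ll rn=O((\ln n)^{1/m})$&exponential&needed\\
$rn\gg(\ln n)^{1/m}$&exponential&not needed\\
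\bottomrule
\end{tabular}
\end{center}

\begin{corollary}[Exact constant under total reset]\label{cor:constant}
For $r=1$ and fixed $m\ge1$, as $n\to\infty$,
\[
 \dK\Bigl(\frac{T^*}{E[T^*]},\Exp(1)\Bigr)\sim\frac{m\cdot m!\,\ln n}{n^m}.
\]
\end{corollary}

\begin{proof}
We apply Lemma~\ref{lem:sandwich} in discrete time. Holding more coupons can only help, so $T^*$ satisfies the NBU inequality for integers. It then does so for reals, since $\lfloor x+y\rfloor\ge\lfloor x\rfloor+\lfloor y\rfloor$.

Under total reset, $T^*$ is a geometric sum of failed attempts plus an independent successful attempt $B^*$. The generating function of $B^*$ given in~\cite{WL26} shows that it is a sum of independent geometric variables with means $(n+m)/j$, for $m<j\le n+m$. So $E[B^*]\sim n\ln n$ and $\Var(B^*)=O(n^2)$. Finally, $E[T^*]=\frac{n+m}m\bigl(\binom{n+m}m-1\bigr)\sim n^{m+1}/(m\cdot m!)$.
\end{proof}

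\begin{remark}[Unequal coupon probabilities]
A Poissonized collector with unequal probabilities is a parallel task with exponential jobs, and $\theta$ is the mean waiting time for the rarest coupon. If $\theta=o(E[T_0])$, then (P) holds by Corollary~\ref{cor:var}. Theorem~\ref{thm:C} then applies whenever $T_0$ has a nondegenerate limit law, however the losses within one catastrophe are correlated.
\end{remark}

\section{Application: Multi-Phase and Grid Tasks}\label{sec:grid}

Let all durations be $\Exp(1)$. For a chain of $n$ jobs, $(T_0-n)/\sqrt n$ is asymptotically standard normal. For the grid $\{1,\dots,n\}^2$ with the coordinatewise order, $T_0$ is a last-passage time. Johansson~\cite{Johansson00} proved that $(T_0-4n)/(2^{4/3}n^{1/3})$ converges to the GUE Tracy--Widom law. Condition (S) holds in both cases, so Theorem~\ref{thm:C} gives the following.

\begin{corollary}[Chains and grids]
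Over all mechanisms and all affine normalizations, the nondegenerate limit laws of $T$ are exactly the nondegenerate laws $c+\sigma Y+W_{d,\varphi}$. Here $Y$ is standard normal for the chain and GUE Tracy--Widom for the grid.
\end{corollary}

\begin{example}[Rollback]
In the chain, let each phase be corrupted at rate $\kappa/n^2$, which forces it and all later phases to be redone. By the law of large numbers, $R_{nt}\to\kappa\int_0^1(x\wedge t)\,dx$ in probability for $t\in[0,\infty]$. Propositions~\ref{prop:profile} and~\ref{prop:transfer} give $T/n\dto1+W_{0,\varphi}$ with $\varphi(t)=\kappa(1-t)_+^2/2$.

If instead the last $\lfloor\sqrt n\rfloor$ phases are destroyed together at rate $\kappa/\sqrt n$, both summands survive. Then $(T-n)/\sqrt n\dto Y+W_{0,\varphi}$ with $\varphi(t)=\kappa(1-t)_+$.
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{Total Reset.}
The attempt decomposition for total reset is classical; see~\cite{PR17,EMS20}. Wang and Lu~\cite{WL26} analyze its transform and obtain two-sided Kolmogorov bounds. They allow an arbitrary base law, whereas we require a network of log-concave jobs and allow arbitrary patterns of damage. In the RESTART model of~\cite{AFLRS08}, a job keeps its duration after a failure, which leads to different behavior.

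\paragraph{Collectors That Lose Coupons.}
The closest precedent for Theorems~\ref{thm:B} and~\ref{thm:C} is the work of Attrill and Garoni~\cite{AG26} on the clumsy collector, who loses one type at a time. They show that its completion time is the classical collection time plus an independent remainder, and they find Gumbel, critical and exponential regimes. Their critical law is the case $m\to\infty$ of Theorem~\ref{thm:ccp}(a). Their limit theorems rest on an explicit generating function. Cruciani and Dudeja~\cite{CD26} study the mean for the careless collector, whose collection is thinned at every step. Long~\cite{Long26} proves exponential limits for both models at fixed loss probability, through a mixing criterion in the tradition of~\cite{Aldous82}. Our results use no mixing estimate and allow the delay to be much shorter than $T_0$.

\paragraph{Geometric Sums and Regenerative Phenomena.}
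Brown~\cite{Brown99} represented stationary hitting times of reversible chains as geometric sums. Fill and Lyzinski~\cite{FL14} extended this to chains whose return probability is nonincreasing. The representation of $U$ in Proposition~\ref{prop:decomp} is an instance of the same principle. The function $u$ is a $p$-function in the sense of Kingman~\cite{Kingman72}, and log-convex $p$-functions are the infinitely divisible ones of Kendall~\cite{Kendall68}. Their link with infinite-server queues is classical. The contribution of Theorem~\ref{thm:A} is the explicit form of $B$ and $u$, and the log-convexity of $u$ for every network and mechanism.

\paragraph{Ageing and Concentration.}
Exponential approximation under ageing assumptions is studied in~\cite{BG84,Brown90,Brown15}. Lemma~\ref{lem:sandwich} combines two standard inequalities from that literature. Bounds of the type in Corollary~\ref{cor:var} are familiar for passage times; see Aldous~\cite{Aldous16} for increasing Markov processes.

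\section{Further Directions}\label{sec:further}

\paragraph{The Scale of a Single Job.}
Under (P) alone, Theorem~\ref{thm:C} does not say which delays can occur together with $\sigma>0$. For the uniform coupon collector, Theorem~\ref{thm:ccp}(a) gives a two-parameter family of them. We have not determined the full list.

\paragraph{Beneficial Restart.}
Log-concavity ensures that a catastrophe never helps. The identity $T\overset d=B+U$ does not use this assumption, but the comparison of $B$ with $T_0$ does. For heavy-tailed jobs, restart can remove the slow runs that determine $T_0$, and a different base time would be needed.

\paragraph{Other Mechanisms.}
We have not treated catastrophes with memory, or damage that depends on the current state, such as undoing only the most recently finished phase. In both cases the argument of \S\ref{sec:attempt} no longer gives~\eqref{eq:transform}.

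\end{document}
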